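\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\rh}{f^\star}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\Ev}{\mathcal E}
\newcommand{\est}{\widehat\theta}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Sharp Regime and Rate for Budgeted Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
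In a budgeted Bayesian bandit, $T$ plays are spent on $n$ independent arms
before one arm is selected. For bounded exchangeable observations, Guha
obtains a fraction $1-e^{-1}-O(u^{1/4}\log(1/u))$ of the linear programming
bound $\LP$, provided $u=\log(n/\LP)/(T\cdot\LP)\to0$. We give an efficient
algorithm that obtains a fraction $1-e^{-1}-O(1/\sqrt{T\cdot\LP})$, whatever
the number of arms. We show that the condition $T\cdot\LP\to\infty$ cannot
be weakened and that the error term is optimal up to a constant factor.
We also show that the worst-case integrality gap for exchangeable
observations is exactly $2/(1-e^{-2})$, which answers a question of Guha.
The algorithm needs only constant-accuracy estimates of the payoffs, so it
extends to unbounded observations and to other terminal utilities.
\end{abstract}

\section{Introduction}

Choosing the best of several alternatives from noisy samples is a classical
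statistical problem \citep{bechhofer1954}, and sequential tests reduce its
cost by discarding poor alternatives early \citep{wald1945}. In model
selection the number of evaluations is often fixed in advance. This led
\citet{madani2004} to the budgeted bandit problem.

There are $n$ independent arms with known priors. Arm $i$ has a latent
payoff $\theta_i$, usually the mean of its observations. A policy makes at
most $T$ plays adaptively and then selects an arm $J$. Its value is
$\E\theta_J$, and $\OPT$ is the largest attainable value. The standard
linear program imposes the play budget and the single selection only in
expectation. Its value $\LP$ is at least $\OPT$, and $\LP/\OPT$ is called
its integrality gap.

\citet{GM07} used this relaxation to obtain a constant-factor
approximation, later improved to $1/3$ \citep{GM13}. \citet{Ma18} obtains
$4/27$ without a martingale assumption. The closest work is \citet{G26},
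written G26 below, which proves two stronger guarantees against $\LP$.
The first is $(1-e^{-2})/2\approx0.43$ on every instance. The second
concerns exchangeable observations in $[0,1]$. With $\rh=1-e^{-1}$,
Theorem~4.4 and Corollary~4.5 of G26 give an algorithm of value
\begin{equation}\label{eq:old}
 \ALG\ge\bigl(\rh-O(u^{1/4}\log(1/u))\bigr)\LP
 \qquad\text{as}\qquad u=\frac{\log(n/\LP)}{T\cdot\LP}\to0 .
\end{equation}
G26 leaves open whether exchangeable instances outside this regime can have
a gap larger than $1/\rh$.

We determine the regime and the rate, and answer that question.
Put $s=T\cdot\LP$. Our algorithm satisfies
\begin{equation}\label{eq:new}
 \ALG\ge\bigl(\rh-O(s^{-1/2})\bigr)\LP
\end{equation}
with an absolute constant (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). Compared with \eqref{eq:old}, the exponent
doubles, the logarithms disappear, and $n$ plays no role. For a converse,
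let $\varrho(s)$ be the infimum of $\OPT/\LP$ over instances with
exchangeable observations in $[0,1]$ and $T\cdot\LP\ge s$. Then
\begin{equation}\label{eq:rho}
 \varrho(s)=\rh-\Theta(s^{-1/2})\quad(s\ge1),
 \qquad\qquad
 \lim_{s\downarrow0}\varrho(s)=\frac{1-e^{-2}}2 .
\end{equation}
So no fixed lower bound on $T\cdot\LP$ secures the factor $\rh$. Without a
lower bound, exchangeable arms have the same worst-case gap as general
martingale arms.

The proof of \eqref{eq:old} shortens each arm's policy while keeping its
selection probability and almost all of its reward. That calls for
increasingly accurate estimates. An example shows why the factor $\rh$ does
not. Suppose screening leaves two candidates in expectation, each equally
likely to have payoff $(1+\epsilon)v$ or $(1-\epsilon)v$. The LP tells the
two kinds apart and obtains $(1+\epsilon)v$. Keeping a random half of the
candidates respects the selection constraint and guarantees $\rh v$, which
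misses the target by order $\epsilon$. Keeping the other half in reserve
raises the guarantee to $(1-e^{-2})v$. We show that this is typical:
whenever coarse estimation loses reward, the arms it cannot tell apart
provide a fallback worth more than the loss.

Our second tool is a random cutoff, followed by a sequential test that we
call an audit. The plays saved by the cutoff pay for most of the audit and
for the variance of the running time. Section~\ref{sec:short} schedules
such policies, and Section~\ref{sec:audit} constructs them.
Section~\ref{sec:beyond} treats other observations and utilities.

Our bounds are asymptotic, and their constants are large and not optimized.
We solve the full LP, whereas \eqref{eq:old} needs only a truncated one.
We do not raise the factor $0.43$ for unrestricted instances. By
\eqref{eq:rho}, that is impossible against $\LP$, even for exchangeable arms.

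\subsection{Related work}

\paragraph{Rounding the relaxation.}
Running single-arm policies one after another goes back to \citet{GM07}.
From G26 we take the coin that imitates a policy's eventual selection, the
use of an empirical estimate to bound the coin's loss, and the Poisson bound
for deferred selection. Lemma~\ref{lem:order} combines exponential-moment
job sizes \citep{KRT00} with random order \citep{AW18}. For cumulative
reward with per-arm play caps, \citet{G26b} proves a tight square-root
loss. Fluctuation in the total work is also the cause of the loss in
Proposition~\ref{prop:rate}.

\paragraph{Screening and selection.}
Median elimination removes a factor $\log n$ from PAC selection
\citep{EMM06}, and \citet{CK14} use a random-walk test to find a biased
coin. Our audit is a test of this kind, applied to batches and followed by
the usual median amplification \citep{JVV86}. The case in which one play
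reveals the payoff is close to ProbeMax, which has approximation schemes
against $\OPT$ \citep{FLX18,SS21}. These do not bound the gap of $\LP$.

\section{Policies and relaxations}
\label{sec:model}

Arm $i$ has a latent distribution $D_i$, and the $D_i$ are independent.
Given $D_i$, its observations are iid with law $D_i$. Its payoff
$\theta_i\ge0$ is an integrable function of $D_i$. In the \emph{bounded
model}, which is the setting of \eqref{eq:old}--\eqref{eq:rho}, observations
lie in $[0,1]$ and $\theta_i$ is the mean of $D_i$. Under any policy the
likelihood factors across arms, so an arm's posterior depends only on its
own observations.

\paragraph{Local policies.}
A local policy $P_i$ sees only arm $i$ and private randomness. It makes
$\tau_i\le T$ plays and then selects ($I_i=1$) or quits ($I_i=0$). These
variables always refer to a complete run with no shared budget, and are
independent across arms. For a family of local policies put
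\[
 \R=\sum_i\E[\theta_iI_i],\qquad Q=\sum_i\E I_i,\qquad W=\sum_i\E\tau_i .
\]
The relaxation is
\begin{equation}\label{eq:lp}
 \LP=\sup\{\R:\ Q\le1,\ W\le T\}.
\end{equation}
In the bounded model, and in claims of efficiency, we assume as G26 does
that each arm's finite posterior state space is supplied. Then
\eqref{eq:lp} is a linear program of polynomial size, and its solution
yields optimal local policies. Section~2 and Theorem~2.1 of G26 show that
\begin{equation}\label{eq:043}
 \tfrac12(1-e^{-2})\,\LP\le\OPT\le\LP .
\end{equation}

\paragraph{Coarse estimates.}
Let $a>0$ and $0<\sigma\le1/500$. We say that $m$ observations
\emph{resolve the arms at level $a$ with accuracy $\sigma$} if each arm has
a known statistic $\xi_i$ of $m$ observations such that, almost surely,
\begin{equation}\label{eq:resolve}
 \Prb\bigl(|\xi_i-\theta_i|>\sigma\max\{\theta_i,a\}\bigm|D_i\bigr)\le1/16 .
\end{equation}
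An estimate within this distance of $\theta_i$ is \emph{accurate}. In the
bounded model one observation has conditional variance at most $\theta_i$.
By Chebyshev's inequality, the sample mean satisfies \eqref{eq:resolve} with
\begin{equation}\label{eq:m}
 m=\lceil16/(\sigma^2a)\rceil .
\end{equation}

\subsection{Gaps for exchangeable observations}

The next two examples give the upper bounds on $\varrho$ in \eqref{eq:rho}.

\subsubsection{Random revelation times}

\begin{proposition}\label{prop:rate}
There are constants $c>0$ and $n_0$ with the following property. For all
$n\ge n_0$ and $T\ge2n$, some instance of the bounded model with $n$ arms,
two-point priors and observations in $\{0,1/n,1\}$ has
\[
 n/2\le T\cdot\LP\le n,\qquad \OPT\le(\rh-c/\sqrt n)\,\LP .
\]
\end{proposition}

\begin{proof}
Put $p=n/T\le1/2$. Each arm is good with probability $1/n$ and bad
otherwise. An observation is zero with probability $1-p$. Otherwise it is
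$1$ for a good arm and $1/n$ for a bad arm. The two payoffs are $p$ and
$p/n$.

\paragraph{The relaxation.}
Play each arm until its first nonzero observation, or $T$ times, and select
it on seeing $1$. Then $W\le n/p=T$ and $Q\le1$, while
$\R=p(1-(1-p)^T)$. No payoff exceeds $p$, so
$p(1-e^{-n})\le\LP\le p$.

\paragraph{The optimum.}
Decide in advance, independently for each of the $T$ steps, whether its
observation will be nonzero. The number $N$ of such steps is binomial with
mean $n$ and is independent of the types. Fix these decisions and the
policy's randomness. If all arms were bad, the policy would receive nonzero
observations from at most $N$ arms and would select one arm. This specifies
at most $\min\{n,N+1\}$ arms. Whenever these arms are all bad, the actual
run is the same and ends with a bad arm. Hence
\[
 \frac{\OPT}{p}\le\frac1n+1-\E(1-1/n)^{\min\{n,N+1\}}
 \le\frac1n+1-(1-1/n)^n\Bigl(1+\frac{\E(n-N)^+-1}{n}\Bigr),
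\]
where we used $(1-1/n)^{-x}\ge1+x/n$ for $x\ge0$.

Let $v=\Var N\ge n/2\ge1$. Then $\E(N-n)^4\le3v^2+v\le4v^2$, so H\"older's
inequality gives $\E|N-n|\ge v^{3/2}/(4v^2)^{1/2}=\sqrt v/2$. Thus
$\E(n-N)^+=\frac12\E|N-n|\ge\sqrt n/6$, and
\[
 \OPT/p\le\rh-\frac1{6e\sqrt n}+O(1/n).
\]
Dividing by $\LP/p\ge1-e^{-n}$ completes the proof.
\end{proof}

\subsubsection{Sealed values}

Proposition~2.2 of G26 attains the gap $2/(1-e^{-2})$ with martingale arms
that withhold their value until the $T$th play. We produce the same delay
with conditionally iid observations, using the secret sharing scheme of
\citet{shamir1979}.

\begin{proposition}\label{prop:sealed}
There are instances of the bounded model with $\OPT/\LP\to(1-e^{-2})/2$.
\end{proposition}

\begin{proof}
Let $n\ge2$, $T=n^2$ and $p=1/(n+1)$. Take a prime $K>n^5$ and put
$\epsilon=1/(nTK^2)$. Each of $n$ arms is \emph{sure} with probability $p$,
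\emph{sealed} with probability $p$, and \emph{empty} otherwise. It also has
an independent, uniformly random polynomial $F$ of degree less than $T$
over $\mathbb F_K$. Its value $v$ is $1$ if it is sure,
$K\ind\{F(0)=0\}$ if it is sealed, and $0$ if it is empty. Thus $\E v=2p$.

A \emph{signal} consists of the type and, for a sealed arm, a pair
$(x,F(x))$ with $x\ne0$ fresh and uniform. Fix an injective encoding of
signals into $[0,\epsilon^2]$. Each play draws a signal. With probability
$\epsilon v$, independently of the signal, it returns $1$. Otherwise it
returns the encoded signal. Observations are iid given the type and $F$,
and their mean satisfies $\epsilon v\le\theta\le\epsilon v+\epsilon^2$.

\paragraph{The relaxation.}
Use the following local policy, quitting if it ever observes $1$. Play
once, select a sure arm, and quit an empty arm. Play a sealed arm $T-1$
more times. Select it if the $T$ points $x$ are distinct and the
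interpolating polynomial vanishes at zero. Then
\[
 Q\le np(1+1/K)\le1,\qquad W\le n\bigl(1+p(T-1)\bigr)=T .
\]
Given the type and $F$, a point repeats with probability at most
$T^2/(K-1)\le1/n$, and a $1$ appears with probability at most
$T\epsilon K\le1/n$. So $\LP\ge2np\epsilon(1-2/n)=(2-o(1))\epsilon$.

\paragraph{The optimum.}
It suffices to consider a deterministic policy. Let $J$ be its selection,
and let $J'$ be its selection when every play returns the encoded signal.
They differ with probability at most $T\epsilon K$. Since $v\le K$, we get
$\E v_J\le\E v_{J'}+1/n$.

Let $i_0$ be the first arm played, or any arm if there is no play. Every
other arm is played at most $T-1$ times. Hence $J'$ is determined by all
the types, the signals of $i_0$, and the first $T-1$ signals of each other
arm. Condition on this information. The values of $F_i$ at any $T$ distinct
points are independent and uniform, so $F_i(0)$ is still uniform for
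$i\ne i_0$. The conditional mean of $v_i$ is therefore $0$ if such an arm
is empty and $1$ otherwise. It follows that
\[
 \E v_{J'}\le\E v_{i_0}+\Prb(\text{some arm is not empty})
 =2p+1-(1-2p)^n\longrightarrow1-e^{-2}.
\]
Thus $\OPT\le(1-e^{-2}+o(1))\epsilon$. The matching lower bound on the
ratio is \eqref{eq:043}.
\end{proof}

\section{Short policies in random order}
\label{sec:short}

In this section each arm has its own experiment, of duration $t_i$, and the
experiments are independent. We start them in uniformly random order and
run each without pausing until it finishes or the horizon ends. For later
use we allow $M$ machines, each making one play per step and taking the
next experiment when it becomes free. The basic problem has $M=1$.

\begin{lemma}[Random order]\label{lem:order}
Let $k>0$ and $\beta\ge0$. Suppose that
\begin{equation}\label{eq:load}
 t_i\le k\quad\text{for all }i,\qquad
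 \sum_i\E\bigl[t_i+t_i^2/k\bigr]\le(1+\beta)MT .
\end{equation}
Conditional on its own complete outcome, each experiment is unfinished
after $T$ steps with probability at most $\delta=\beta+2k/T$.
\end{lemma}

\begin{proof}
We may assume $k<T$. Generate the order from independent uniform priorities
$U_j\in[0,1]$, and condition on $U_i=x$. Let
$S=\sum_{j\ne i}t_j\ind\{U_j<x\}$, which is independent of the outcome of
experiment $i$. If $S\le M(T-k)$, that experiment starts by time $T-k$ and
finishes. Put $T'=(1+\beta)MT$. Since $e^z\le1+z+z^2$ on $[0,1]$,
\[
 \E e^{S/k}=\prod_{j\ne i}\bigl(1+x\,\E[e^{t_j/k}-1]\bigr)\le e^{xT'/k}.
\]
With $x_0=M(T-k)/T'$, Markov's inequality bounds the failure probability by
$\min\{1,e^{(x-x_0)T'/k}\}$. The integral of this over $x\in[0,1]$ is at
most $k/T'+1-x_0=(\beta MT+Mk+k)/T'\le\delta$.
\end{proof}

A \emph{labelling} marks each arm as \emph{primary}, \emph{reserve}, or
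neither, using only the history of its complete experiment and independent
coins. Let $Q_1$ and $Q_2$ be the expected numbers of primary and reserve
arms. Let $\R_1$ and $\R_2$ be the expected sums of their payoffs
$\theta_i$. Labels appear only in the analysis. Write
\[
 \phi(x)=\int_0^1e^{-xt}\,dt=\frac{1-e^{-x}}x .
\]
On $[0,\infty)$ this function is decreasing, $1$-Lipschitz and log-convex,
and $\phi(1)=\rh$.

\begin{theorem}[Primaries and reserves]\label{thm:two}
Let $M=1$ and assume \eqref{eq:load}. Run the experiments in random order,
then select an arm of largest posterior expected payoff. For every
labelling,
\begin{equation}\label{eq:two}
 \ALG\ge\bigl(\phi(Q_1)-\delta\bigr)\R_1
       +\bigl(e^{-Q_1}\phi(Q_2)-\delta\bigr)\R_2 .
\end{equation}
\end{theorem}

\begin{proof}
For a labelled arm, let $Y_i$ be the posterior expectation of $\theta_i$
after its complete experiment. Put $Y_i=0$ for an unlabelled arm. The
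algorithm obtains at least the largest $Y_i$ among finished experiments, so
Lemma~\ref{lem:order} gives
\[
 \ALG\ge\E\max_iY_i-\sum_i\E\bigl[Y_i\ind\{i\text{ unfinished}\}\bigr]
 \ge\E\max_iY_i-\delta(\R_1+\R_2).
\]
For $v\ge0$, let $\Lambda_1(v)$ and $\Lambda_2(v)$ be the expected numbers
of primary and reserve arms with $Y_i>v$. Then $\Lambda_j\le Q_j$, and
$\int_0^\infty\Lambda_j(v)\,dv=\R_j$ by the tower property. The $Y_i$ are
independent, so
\[
 \Prb(\max_iY_i>v)\ge1-e^{-\Lambda_1-\Lambda_2}
 =(1-e^{-\Lambda_1})+e^{-\Lambda_1}(1-e^{-\Lambda_2})
 \ge\phi(Q_1)\Lambda_1+e^{-Q_1}\phi(Q_2)\Lambda_2 .
\]
Integrate over $v$.
\end{proof}

For example, take policies feasible for \eqref{eq:lp} with depth at most
$k_0\le T$, and label their selections primary. With $k=\sqrt{k_0T}$ and
$\beta=\sqrt{k_0/T}$ we get $\ALG\ge(\rh-3\sqrt{k_0/T})\R$. For Bayesian
arms this removes the logarithm from Theorem~3.3 of G26.

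\section{Truncation with an audit}
\label{sec:audit}

Fix local policies with totals $\R>0$, $Q$ and $W$. Suppose $m$
observations resolve the arms at level $a$ with accuracy $\sigma$. Set
\begin{equation}\label{eq:par}
 B=\lfloor(T/m)^{1/4}\rfloor,\qquad H=mB^2,\qquad \zeta=2^{-B}W/H .
\end{equation}
We assume $B\ge400$, so that $B^2\le T/H\le2B^2$. We usually omit the arm
index; a sum without a subscript runs over the arms.

\subsection{Cut off at a random depth}

The \emph{audited} version of a local policy $P$ works as follows.
\begin{enumerate}
\item Draw a cutoff $G$ uniformly from $\{0,\ldots,H-1\}$ and put
$\ell=1+\lfloor G/(5m)\rfloor$. Independently, declare the arm
\emph{exempt} with probability $1/B$.
\item Follow $P$. If it terminates within $G$ plays, stop. If it requests
play $G+1$, start an audit instead.
\item The audit takes up to $B$ batches of $m$ fresh observations and
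computes $\xi$ on each. A batch is \emph{low} if $\xi<a/4$ and \emph{high}
otherwise. Unless the arm is exempt, \emph{abandon} it as soon as the low
batches outnumber the high batches by $\ell$.
\end{enumerate}
The algorithm runs the audited policies in random order until they finish
or the budget ends. It then selects an arm of largest posterior expected
payoff.

For the analysis, give each arm two observation sequences that are
independent given $D$. The complete run $(\tau,I)$ of $P$ uses the first,
and the audit uses the second. This does not change the joint law of $D$
and what the audited policy sees. All $B$ batches are now defined, whether
or not they are observed. Given $D$, the pair $(\tau,I)$, the cutoff, the
exemption and the batches are mutually independent.

Let $A=\{\tau>G\}$ be the event of an audit. Let $\est$ be the
$\lceil B/2\rceil$th smallest of the $B$ batch estimates, and let $\Ev$ be
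the event that $\est$ is accurate. If $\Ev$ fails, at least $B/2$ batch
estimates are inaccurate. Therefore
\begin{equation}\label{eq:bad}
 \Prb(\Ev^c\mid D)\le2^B16^{-B/2}=2^{-B},\qquad
 \sum\Prb(A)\le W/H,\qquad \sum\Prb(A\cap\Ev^c)\le\zeta .
\end{equation}

Let $Z_j$ be the number of low batches minus the number of high batches
among the first $j$. Let $N$ be the number of batches an audit would use.
If $\theta<a/5$, every accurate batch is low, so $Z$ has drift at least
$7/8$. Without exemption $Z_N\le\ell$, and Wald's identity bounds the mean
of $N$ by $8\ell/7$. Exemption adds at most $B\cdot(1/B)$ to this mean. Thus
\begin{equation}\label{eq:wald}
 \E[N\mid D,G]\le8\ell/7+1\qquad\text{if }\theta<a/5 .
\end{equation}
If $\theta\ge a/3$, every accurate batch is high. Then $15^{Z_j}$ is a
supermartingale given $D$, so $Z$ reaches $\ell$ with probability at most
$15^{-\ell}$. Each value of $\ell$ arises from at most $5m$ cutoffs. Thus
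\begin{equation}\label{eq:miss}
 \Prb\Bigl(\max_{j\le B}Z_j\ge\ell\Bigm|D\Bigr)
 \le\frac{5m}H\sum_{l\ge1}15^{-l}=\frac5{14B^2}
 \qquad\text{if }\theta\ge a/3 .
\end{equation}

\subsection{Charge the audit to the plays saved}

Let $\mu=\sum\Prb(A,\ \theta\ge a/5)$ be the expected number of audits to
which \eqref{eq:wald} does not apply. By \eqref{eq:bad}, $\mu\le W/H$.

\begin{lemma}[Work]\label{lem:work}
The durations $t$ of the audited policies satisfy $t\le2H$ and
\[
 \sum\E\Bigl[t+\frac{t^2}{4H}\Bigr]\le\Bigl(1+\frac5{B^2}\Bigr)W+2mB\mu .
\]
\end{lemma}

\begin{proof}
Write $t=t_0+b$, where $t_0=\min\{\tau,G\}\le H$ and
$b=mN\ind_A\le mB\le H$. Then $t^2\le t_0^2+3Hb$, so
\[
 t+\frac{t^2}{4H}\le t_0+\frac{t_0^2}{4H}+2b .
\]
Condition on $D$ and $\tau$, and let $j$ range over
$0\le j<\min\{\tau,H\}$. We have $t_0=\sum_j\ind\{G>j\}$ and
$t_0^2=\sum_j(2j+1)\ind\{G>j\}$. Hence
\[
 \E\Bigl[t_0+\frac{t_0^2}{4H}\Bigm|D,\tau\Bigr]
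 =\sum_j\Bigl(1-\frac{j+1}H\Bigr)\Bigl(1+\frac{2j+1}{4H}\Bigr)
 \le\sum_j\Bigl(1-\frac j{2H}\Bigr).
\]
An audit occurs exactly when $G$ equals one of these $j$. If $\theta<a/5$,
then \eqref{eq:wald} gives
\[
 \E[2b\mid D,\tau]
 \le\sum_j\frac{2m}H\Bigl(\frac87\Bigl(1+\frac j{5m}\Bigr)+1\Bigr)
 \le\sum_j\Bigl(\frac{5m}H+\frac j{2H}\Bigr).
\]
The terms $j/(2H)$ cancel, leaving at most $(1+5/B^2)\tau$. If
$\theta\ge a/5$, use $2b\le2mB\ind_A$ instead. Take expectations and sum
over the arms.
\end{proof}

\subsection{Charge reward loss to the reserves}

Truncation loses reward in two main ways. It drops arms of small payoff,
which frees selection mass. It also confuses arms of similar payoff, which
creates reserves. In the next lemma $d$ and $y$ measure these two effects.

\begin{lemma}[Reward]\label{lem:reward}
There are numbers $d\in[0,Q]$ and $y\in[0,\R]$, and a labelling of the
audited policies, such that
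\begin{align}
 Q_1&\le Q-d+\zeta, & \R_1&\ge(1-B^{-2})\R-ad/3-13\sigma y,
   \label{eq:primary}\\
 Q_2&\le7y/a+\zeta, & \R_2&=y .\label{eq:reserve}
\end{align}
Moreover, if $y<\R$ then $\mu\le2B(Q+7\R/a)$.
\end{lemma}

\begin{proof}
Let $C$ be the event that the arm is audited, is not abandoned, and has
$\est\ge a/6$. Put $C'=C\cap\Ev$. On $C'$ we have
\begin{equation}\label{eq:close}
 |\theta-\est|\le6\sigma\est,\qquad\text{and hence}\qquad
 \theta\ge(1-6\sigma)\est\ge a/7 .
\end{equation}
Indeed, if $\theta\le a$ the error is at most $\sigma a\le6\sigma\est$.
If $\theta>a$ it is at most $\sigma\theta\le\sigma\est/(1-\sigma)$.

\paragraph{The labels.}
Let $\F$ be the history of the complete audited policy, including its
randomization. All batches are observed on $C$, so $C$ and $\est\ind_C$ are
$\F$-measurable. Define
\[
 \chi=\frac{\Prb(\{I=1\}\cap\Ev\mid\F)}{\Prb(\Ev\mid\F)}\in[0,1],
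\]
with $0/0=0$. This is the selection coin of G26, conditioned on an accurate
estimate. For every $V\ge0$ such that $V\ind_C$ is $\F$-measurable,
\begin{equation}\label{eq:coin}
 \E[VI\ind_{C'}]=\E[V\chi\ind_{C'}].
\end{equation}
Off $A$, label the arm primary if $I=1$. On $C$, label it primary with
probability $\chi$, and call it \emph{spare} otherwise. Let
$\R_0=\sum\E[\theta(1-\chi)\ind_C]$ be the expected total payoff of spare
arms, and put $y=\min\{\R,\R_0\}$. If $\R_0\le\R$, label every spare arm
reserve. Otherwise do so independently with probability $\R/\R_0$.

\paragraph{The reserves.}
By construction $\R_2=y$. By \eqref{eq:close},
\begin{equation}\label{eq:spare}
 \sum\E[(1-\chi)\ind_{C'}]\le7\R_0/a .
\end{equation}
By \eqref{eq:bad}, the expected number of spare arms outside $C'$ is at
most $\zeta$. This proves \eqref{eq:reserve}.

If an audited arm with $\theta\ge a/5$ is exempt and $\Ev$ holds, then $C'$
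occurs. Conditional independence, \eqref{eq:coin} and \eqref{eq:spare} give
\[
 \frac{1-2^{-B}}B\,\mu\le\sum\Prb(C')
 =\sum\E[I\ind_{C'}]+\sum\E[(1-\chi)\ind_{C'}]\le Q+7\R_0/a .
\]
When $y<\R$ we have $\R_0<\R$, and the bound on $\mu$ follows.

\paragraph{Dropped selections.}
Let $d=\sum\E[I\ind_{A\setminus C'}]$. By \eqref{eq:coin} and
\eqref{eq:bad},
\[
 Q_1\le\sum\bigl(\E[I\ind_{A^c}]+\E[I\ind_{C'}]+\Prb(A\cap\Ev^c)\bigr)
 \le Q-d+\zeta .
\]
Next we bound $\sum\E[\theta I\ind_{A\setminus C'}]$. The part with
$\theta<a/3$ is at most $ad/3$. If $\theta\ge a/3$, then $A\setminus C'$
requires that $Z$ reaches $\ell$ or that $\Ev$ fails. Given $D$, the union
of these two events is independent of $I$. By \eqref{eq:miss} and
\eqref{eq:bad}, its probability is at most $5/(14B^2)+2^{-B}\le B^{-2}$.
This part is therefore at most $B^{-2}\R$. It follows that
\[
 \R_1\ge\sum\bigl(\E[\theta I\ind_{A^c}]+\E[\theta\chi\ind_{C'}]\bigr)
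 \ge(1-B^{-2})\R-ad/3-\Delta,
 \qquad \Delta=\sum\E[\theta(I-\chi)\ind_{C'}].
\]

\paragraph{The loss from the coin.}
By \eqref{eq:coin}, replacing $\theta$ by $\theta-\est$ does not change
$\Delta$. Also $|I-\chi|=I(1-\chi)+(1-I)\chi$. Applying \eqref{eq:close},
and then \eqref{eq:coin} again, gives
\[
 \Delta\le6\sigma\sum\E\bigl[\est\,|I-\chi|\,\ind_{C'}\bigr]
 =12\sigma\sum\E\bigl[\est\,\chi(1-\chi)\ind_{C'}\bigr].
\]
The last sum has two upper bounds:
\[
 \sum\E[\est\chi\ind_{C'}]=\sum\E[\est I\ind_{C'}]\le\frac{\R}{1-6\sigma},
 \qquad
 \sum\E[\est(1-\chi)\ind_{C'}]\le\frac{\R_0}{1-6\sigma}.
\]
Hence $\Delta\le12\sigma y/(1-6\sigma)\le13\sigma y$, which proves
\eqref{eq:primary}.
\end{proof}

\subsection{Schedule the audited policies}

\begin{theorem}\label{thm:main}
Let local policies be feasible for \eqref{eq:lp}, with total reward $\R>0$.
Suppose $m$ observations resolve the arms at level $a=\R$ with accuracy
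$\sigma=1/500$. If $T\ge400^4m$, the algorithm above satisfies
\[
 \ALG\ge\bigl(\rh-93\sqrt{m/T}\bigr)\R .
\]
\end{theorem}

\begin{proof}
Rescale payoffs and estimates so that $a=\R=1$. Take $d,y\in[0,1]$ and the
labelling from Lemma~\ref{lem:reward}. Since $W\le T$, we have
$\zeta\le2B^22^{-B}\le B^{-2}$.

\paragraph{The deadline.}
If $y<1$, then $\mu\le16B$, so $2mB\mu\le32H\le32T/B^2$. If $y=1$, then
$\mu\le T/H$ gives $2mB\mu\le2T/B$. In both cases Lemma~\ref{lem:work}
yields \eqref{eq:load} with $k=4H$ and $\beta=37/B^2+2y/B$. Therefore
\[
 \delta=\beta+8H/T\le45/B^2+2y/B<1/100 .
\]

\paragraph{The primaries.}
The function $\log\phi$ is convex, and its slope at $1$ is
$-(e-2)/(e-1)<-\log(3/2)$. Thus $\phi(1-d)\ge\rh(3/2)^d$. Convexity also
gives $(2/3)^d\le1-d/3$ on $[0,1]$. So the freed selection mass pays for
the dropped reward:
\[
 \phi(1-d)(1-d/3)\ge\rh .
\]
By \eqref{eq:primary}, $\phi(Q_1)-\delta\ge\phi(1-d)-\zeta-\delta\ge0$, and
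\[
 (\phi(Q_1)-\delta)\R_1
 \ge\bigl(\phi(1-d)-\zeta-\delta\bigr)\bigl(1-d/3-B^{-2}-13\sigma y\bigr)
 \ge\rh-2B^{-2}-\delta-13\sigma y .
\]

\paragraph{The reserves.}
We have $Q_1\le1+\zeta$ and $Q_2\le8$, so $e^{-Q_1}\ge1/3$ and
$\phi(Q_2)\ge1/9$. The second term of \eqref{eq:two} is thus at least
$y/27-\delta$. Theorem~\ref{thm:two} now gives
\[
 \ALG\ge\rh-\frac{92}{B^2}+y\Bigl(\frac1{27}-\frac{13}{500}-\frac4B\Bigr).
\]
The coefficient of $y$ is positive for $B\ge400$. Finally,
$B\ge\frac{400}{401}(T/m)^{1/4}$ implies $92/B^2\le93\sqrt{m/T}$.
\end{proof}

\begin{corollary}[The regime and the rate]\label{cor:main}
There are an absolute constant $C_0$ and a polynomial-time algorithm such
that, on every instance of the bounded model with $\LP>0$,
\[
 \ALG\ge\Bigl(1-e^{-1}-\frac{C_0}{\sqrt{T\cdot\LP}}\Bigr)\LP .
\]
The worst-case ratio $\varrho$ satisfies \eqref{eq:rho}. In particular,
$\varrho(s)<\rh$ for every $s>0$, and the supremum of the integrality gap
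over the bounded model is $2/(1-e^{-2})$.
\end{corollary}

\begin{proof}
Solve \eqref{eq:lp} and take $m$ from \eqref{eq:m} with $a=\LP$ and
$\sigma=1/500$. Since $\LP\le1$, we have $m\le5\cdot10^6/\LP$. If
$T\ge400^4m$, apply Theorem~\ref{thm:main}. Otherwise $T\cdot\LP$ is at
most an absolute constant, and the claimed bound is negative for large
enough $C_0$. This also gives $\varrho(s)\ge\rh-C_0/\sqrt s$.

Proposition~\ref{prop:rate} with $n=\max\{n_0,\lceil2s\rceil\}$ gives
$\varrho(s)\le\rh-c/\sqrt n$ for every $s>0$. Each instance in
Proposition~\ref{prop:sealed} has $\LP>0$, so that proposition and
\eqref{eq:043} give the limit at zero.
\end{proof}

\subsection{Several plays or selections}

Now allow $M$ distinct arms to be played per step, and let the objective be
the total payoff of at most $L$ selected arms. The relaxation $\LP_{M,L}$
has constraints $Q\le L$ and $W\le MT$. With $\mathrm{Po}_x$ a Poisson
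variable of mean $x$, put
\[
 \psi_L(x)=\E\min\{L,\mathrm{Po}_x\},\qquad
 \phi_L(x)=\frac{\psi_L(x)}x=\int_0^1\Prb(\mathrm{Po}_{xt}<L)\,dt,\qquad
 c_L=\phi_L(L).
\]
Section~4.3 of G26 approaches $c_L$ by the method behind \eqref{eq:old}.
For fixed $M$ and $L$, the audit improves that result in the same way.

\begin{proposition}\label{prop:ML}
For fixed $M$ and $L$, in the bounded model with $\LP_{M,L}>0$, a
polynomial-time algorithm obtains
$\bigl(c_L-O((T\cdot\LP_{M,L})^{-1/2})\bigr)\LP_{M,L}$.
\end{proposition}

\begin{proof}
Run the audited optimal policies on $M$ machines in random order, and
select the $L$ largest posterior means. A sum $S$ of independent indicators
satisfies $\E\min\{L,S\}\ge\psi_L(\E S)$; see the proof of Proposition~3.4
in G26. Splitting a Poisson variable into two independent parts gives
$\psi_L(x+x')\ge\psi_L(x)+e^{-x}(1-e^{-x'})$. The sum of the $L$ largest
$Y_i$ equals $\int_0^\infty\min\{L,\#\{i:Y_i>v\}\}\,dv$, and $\phi_L$ is
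decreasing. The proof of Theorem~\ref{thm:two} therefore gives
\eqref{eq:two} with $\phi_L(Q_1)$ in place of $\phi(Q_1)$.

Rescale so that $\R=1$. For $x>0$ we have $-1\le\phi_L'(x)<0$, so
\[
 a=\inf_{0<d\le L}\frac{\phi_L(L-d)-c_L}d>0,
 \qquad\text{and}\qquad \phi_L(L-d)(1-ad/3)\ge c_L\quad(0\le d\le L).
\]
Put $\gamma=e^{-L-1}\phi(7/a+1)$ and $\sigma=\min\{1/500,\gamma/26\}$.
These constants depend only on $L$. In the original units,
\eqref{eq:m} gives $m=O(1/\LP_{M,L})$.

The claim is vacuous when $B$ is bounded, so assume $B$ is large in terms
of $M$ and $L$. Then $\zeta\le2MB^22^{-B}\le B^{-2}$. If $y<1$, then
$\mu\le2B(L+7/a)$; if $y=1$, then $\mu\le MT/H$. Lemmas~\ref{lem:work}
and~\ref{lem:order} give $\delta\le O(B^{-2})+2y/B$. Substituting
\eqref{eq:primary} and \eqref{eq:reserve} as before yields
\[
 \ALG\ge c_L-O(B^{-2})+y(\gamma-13\sigma-4/B).
\]
The coefficient of $y$ is nonnegative once $B\ge8/\gamma$, and
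$B^{-2}=O(\sqrt{m/T})$.
\end{proof}

\section{Beyond bounded means: Other observations and utilities}
\label{sec:beyond}

Theorem~\ref{thm:main} uses neither bounded observations nor the fact that
the payoff is their mean. It needs only \eqref{eq:resolve}. Let $X_i$ denote
an observation of arm $i$, and put $\nu_i=\E[X_i\mid D_i]$.

\begin{corollary}\label{cor:beyond}
Let local policies be feasible for \eqref{eq:lp}, with total reward $\R>0$.
In each case below, a policy with at most $T$ plays obtains
$(\rh-O(\sqrt{v/T}))\R$, where the implied constant is absolute.
\begin{enumerate}
\item[(i)] $\theta_i=\nu_i\ge0$ and
$\Var(X_i\mid D_i)\le v\max\{\theta_i,\R\}^2$, with $v\ge1$.
\item[(ii)] Observations lie in $[0,1]$ and $\theta_i=g(\nu_i)\ge0$, where
$|g(x)-g(x')|\le\R/500$ whenever $|x-x'|\le z$. Here $0<z\le1$ and
$v=z^{-2}$.
\item[(iii)] Observations lie in $[0,1]$ and
$\theta_i=\ind\{\nu_i\ge\nu_0\}$, where $|\nu_i-\nu_0|\ge z$ almost surely.
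Here $0<z\le1$ and $v=z^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), Chebyshev's inequality gives \eqref{eq:resolve} for the mean of
$m=\lceil16\cdot500^2v\rceil$ observations. In (ii) and (iii), the mean of
$m=\lceil4/z^2\rceil$ observations has error less than $z$ with probability
at least $15/16$; apply the utility to this mean. In each case $m=O(v)$.
Theorem~\ref{thm:main} applies if $T\ge400^4m$. Otherwise the claim is
vacuous for a large enough constant.
\end{proof}

Case (i) includes Gaussian noise around nonnegative means, and heavy tails
with bounded conditional variance. For exponential observations it holds
with $v=1$, so the factor is $\rh-O(T^{-1/2})$ for all priors, however small
the LP value is. For a fixed continuous utility, Section~6 of G26 approaches
$\rh$ when the LP value is bounded away from zero and $\log n=o(T)$.
Case (ii) removes the condition on $n$ and gives the rate $T^{-1/2}$. The
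modulus of continuity affects only the constant.

\end{document}
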